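\documentclass[a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\RC}[1]{\textsc{Strong}-$(#1)$-HRRC}
\newcommand{\DR}[1]{\textsc{Strong}-$(#1)$-HRRCDR}
\newcommand{\cE}{\mathcal{E}}

\title{A Short Proof of the Complexity Classification of\\
Hospitals/Residents Problem with Regional Caps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Hospitals/Residents problem with regional caps, certain sets of hospitals, called regions, have a bound on the number of residents they may receive together.
Such an instance need not have a strongly stable matching.
Hamada and Miyazaki determined the complexity of deciding whether it has one, for every choice of bounds on the lengths of the preference lists and the sizes of the regions, both for intersecting and for disjoint regions.
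Their proof uses four algorithms and four reductions.
In this paper, we give a short proof of the entire classification.
The tractable cases follow from one sufficient condition for strong stability.
The intractable cases all follow from one construction, in which a counting argument replaces the case analysis.
\end{abstract}

\section{Introduction}

In the \emph{Hospitals/Residents problem} (HR), residents and hospitals rank some members of the other side, and each hospital has a capacity.
The aim is a \emph{stable} matching, one in which no resident and hospital would both gain by being matched together.
Such a matching always exists and is found by the algorithm of Gale and Shapley~\cite{GS62}.

To keep residents from concentrating in popular areas, one can also limit the total intake of certain sets of hospitals, called \emph{regions}~\cite{BFIM10,KK15}.
This gives \emph{HR with Regional Caps} (HRRC); its special case with pairwise disjoint regions is called HRRCDR.
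Kamada and Kojima~\cite{KK15} introduced \emph{strong stability} for this model and observed that it cannot always be achieved.
Aziz, Baychkov, and Bir\'o~\cite{ABB21} showed that deciding whether it can is NP-complete.

Hamada and Miyazaki~\cite{HM21} then located the exact border of tractability.
Write \RC{\alpha,\beta,\gamma} for the existence problem on instances whose residents list at most $\alpha$ hospitals, whose hospitals list at most $\beta$ residents, and whose regions contain at most $\gamma$ hospitals.
Write \DR{\alpha,\beta,\gamma} when the regions are also disjoint.

\begin{theorem}[Hamada and Miyazaki~\cite{HM21}]\label{thm:main}
Let $\alpha,\beta,\gamma\in\{1,2,\dots\}\cup\{\infty\}$.
\begin{enumerate}
\item If one of $\alpha,\beta,\gamma$ is $1$, then a strongly stable matching always exists and can be found in polynomial time, even if regions intersect.
\item If $\alpha,\beta,\gamma\ge2$, then \RC{\alpha,\beta,\gamma} is NP-complete.
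\item If $\alpha,\beta,\gamma\ge2$, then \DR{\alpha,\beta,\gamma} is in P when $\alpha=\beta=\gamma=2$, and is NP-complete otherwise.
\end{enumerate}
\end{theorem}

\subsection{Our Contributions}

We give a simpler proof of Theorem~\ref{thm:main}.
Raising a parameter only enlarges the class of instances, so it suffices to treat the following cases.
\begin{itemize}
\item If $\alpha=1$ or $\beta=1$, a strongly stable matching exists and can be found in polynomial time. (Theorem~\ref{thm:greedy})
\item The same holds if $\gamma=1$. (Theorem~\ref{thm:single})
\item \DR{2,2,2} can be solved in linear time. (Theorem~\ref{thm:222})
\item \RC{2,2,2} is NP-complete, and so is \DR{\alpha,\beta,\gamma} for $(\alpha,\beta,\gamma)=(2,2,3)$, $(2,3,2)$, and $(3,2,2)$. (Theorem~\ref{thm:hard})
\end{itemize}

The main saving is in the hardness proofs.
In~\cite{HM21}, the three disjoint cases go through an auxiliary variant of SAT.
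They use three different variable gadgets and two families of clause gadgets, and each family is checked against ten patterns of truth values.
The intersecting case has a fourth reduction, from a different problem.

We build a single \emph{base instance}, with disjoint regions and $\alpha=\beta=\gamma=2$, whose residents form two sets $T$ and $Z$.
Leaving all of $Z$ unassigned gives lower bounds on certain counts, and assigning all of $T$ gives the same numbers as upper bounds.
The sum of the counts is fixed, so either requirement makes every bound tight, and the resulting equations encode a formula (Lemma~\ref{lem:base}).
Each of the four hard classes can enforce one of the two requirements with a small gadget.

On the positive side, all cases rest on one sufficient condition (Lemma~\ref{lem:exclude}).
For \DR{2,2,2}, we run deferred acceptance once, whereas~\cite{HM21} reruns it after each of a series of capacity reductions.
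We therefore need neither the shrinking operation of~\cite{HM21} nor the result used there on how stable matchings respond to a change of capacity.
With $R$ and $H$ the sets of residents and hospitals, the running time drops from $O(|H|(|H|+|R|))$ to $O(|H|+|R|)$.

\subsection{Related Work}

The only earlier proof of Theorem~\ref{thm:main} known to us is that of Hamada and Miyazaki; our comparisons and theorem numbers refer to its arXiv version~\cite{HM21}.
We retain several of its ingredients.
Our greedy algorithm is a common form of their Algorithms~2 and~3.
In the $(2,2,2)$ case, they already separate the regions with two common residents and let a single common resident decide which hospital has priority.
Our occurrence gadget is a part of the variable gadget in their Theorem~8.
Our terminal gadgets of Types~2 to~4 come from their Theorems~6 to~8, and Type~1 is a reduced form of the clause gadget in their Theorem~4.
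The new ingredient is the base instance with its counting argument, which lets one construction serve all four terminal gadgets.

Aziz et al.~\cite{ABB21} had earlier used the unsolvable instance of Kamada and Kojima to force a condition on the rest of a matching, essentially by the gadget of Type~3.
Their reduction has unbounded preference lists.
Linking the occurrences of a variable in a cycle of implications is a standard device; see Tovey~\cite{Tov84}.

Algorithm~\ref{alg:da} is deferred acceptance for nested quotas, as in Bir\'o et al.~\cite{BFIM10}, with a ranking of pairs in place of a ranking of residents.
It can also be viewed as a case of Fleiner's algorithm for matroid kernels~\cite{Fle03}.
We prove directly what we need about it.

\section{Preliminaries}

\subsection{Definitions for Stable Matching Problems}

An HRRC-instance is a tuple $I=(R,H,\succ,q,\cE,c)$.
Each resident $r\in R$ has a strictly ordered list $\succ_r$ of some hospitals, and each hospital $h\in H$ has a strictly ordered list $\succ_h$ of those residents who list $h$.
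A pair $(r,h)$ is \emph{acceptable} if $r$ and $h$ list each other.
The family $\cE$ consists of nonempty subsets of $H$, the \emph{regions}.
The \emph{capacity} $q(h)$ of a hospital and the \emph{cap} $c(E)$ of a region are nonnegative integers.
The terms $(\alpha,\beta,\gamma)$-HRRC-instance and $(\alpha,\beta,\gamma)$-HRRCDR-instance refer to the restrictions described in the introduction.
For running times, we assume that each hospital comes with the list of regions containing it.

A \emph{matching} $M$ is a set of acceptable pairs in which each resident occurs at most once and each hospital $h$ at most $q(h)$ times.
We write $M(r)$ for the hospital of an assigned resident $r$, and $M(h)$ and $M(E)$ for the sets of residents assigned to $h$ and to the hospitals of $E$.
The matching is \emph{feasible} if $|M(E)|\le c(E)$ for every region $E$.
A hospital $h$ is \emph{full} if $|M(h)|=q(h)$, and a region $E$ is \emph{full} if $|M(E)|=c(E)$.
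We say that $r$ \emph{wants} $h$ if $(r,h)$ is acceptable and $r$ is either unassigned or prefers $h$ to $M(r)$.

\begin{definition}
A pair $(r,h)$ \emph{blocks} $M$ if $r$ wants $h$, and $h$ either is not full or prefers $r$ to some member of $M(h)$.
A blocking pair is \emph{strong} if moving $r$ to $h$ respects all regional caps, or if $h$ prefers $r$ to some member of $M(h)$.
A feasible matching without a strong blocking pair is \emph{strongly stable}.
\end{definition}

We use the definition in the following standard form (compare~\cite[Section~3]{ABB21}).

\begin{lemma}\label{lem:def}
A feasible matching $M$ is strongly stable if and only if the following hold whenever a resident $r$ wants a hospital $h$.
\begin{description}
\item[\textup{(S1)}] $h$ prefers every member of $M(h)$ to $r$.
\item[\textup{(S2)}] $h$ is full, or $h$ belongs to a full region $E$ with $r\notin M(E)$.
\end{description}
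\end{lemma}

\begin{proof}
Let $r$ want $h$.
If (S1) fails, then $(r,h)$ is a strong blocking pair.
If (S1) holds, it is one exactly when $h$ is not full and moving $r$ to $h$ respects the regional caps.
The move raises $|M(E)|$, by one, precisely for the regions $E\ni h$ with $r\notin M(E)$.
\end{proof}

\begin{example}[Kamada and Kojima~\cite{KK15}]\label{ex:g2}
The instance $G_2$ is shown below.
Lists run from best to worst, and capacities are in brackets.
\[
\begin{array}{ll}
r_1: & h_1\ \ h_2\\
r_2: & h_2\ \ h_1
\end{array}
\qquad
\begin{array}{ll}
h_1[1]: & r_2\ \ r_1\\
h_2[1]: & r_1\ \ r_2
\end{array}
\qquad
c(\{h_1,h_2\})=1
\]
It has no strongly stable matching; the argument is given at the end of the proof of Theorem~\ref{thm:hard}.
\end{example}

\subsection{A Restricted Variant of SAT}

An instance of \textsc{One-In-Three Positive 3-SAT} is a formula whose clauses each consist of three unnegated variables.
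A \emph{solution} is a truth assignment that makes exactly one of the three true in every clause.
Deciding whether a solution exists is NP-complete~\cite{Sch78}.
This is the only hardness result we assume.

\section{Tractable Cases of HRRC}

A \emph{constraint} is either a hospital with its capacity or a region with its cap.
A pair $(r,h)$ \emph{lies in} the constraint $h$ and in every region containing $h$.
Both algorithms of this section rank all acceptable pairs in a single order, and turn a pair down only when a constraint is filled by earlier pairs.

\begin{definition}
A total order $<$ on the acceptable pairs is \emph{compatible} if
\begin{itemize}
\item $(r,h)<(r',h)$ whenever $r\succ_h r'$, and
\item $(r,h)<(r,h')$ whenever $h\succ_r h'$ and some region contains both $h$ and $h'$.
\end{itemize}
Given such an order and a feasible matching $M$, a constraint $S$ \emph{excludes} a pair $e$ if $e$ lies in $S$, $S$ is full, and all pairs of $M$ lying in $S$ precede $e$.
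\end{definition}

\begin{lemma}\label{lem:exclude}
Fix a compatible order and a feasible matching $M$.
If some constraint excludes $(r,h)$ whenever $r$ wants $h$, then $M$ is strongly stable.
\end{lemma}

\begin{proof}
Let $r$ want $h$, and let $S$ exclude $(r,h)$.
The pairs of $M$ at $h$ lie in $S$ and so precede $(r,h)$, which gives (S1).
If $S$ is the hospital $h$, then (S2) holds.
If $S$ is a region, then $r\notin M(S)$, since otherwise $(r,M(r))$ would lie in $S$ and come after $(r,h)$.
So (S2) holds again.
\end{proof}

\subsection{Polynomial-time Algorithm for Intersecting Regions}

\begin{theorem}\label{thm:greedy}
Every $(1,\infty,\infty)$-HRRC-instance and every $(\infty,1,\infty)$-HRRC-instance has a strongly stable matching.
One can be found in time $O(|H|+(|\cE|+1)|R|)$ and $O(|R|+(|\cE|+1)|H|)$, respectively.
\end{theorem}

\begin{proof}
Order the acceptable pairs by concatenating the hospitals' lists in the first case and the residents' lists in the second.
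The lists on the other side have length at most one, so this order agrees with every preference list and is compatible.
Start from $M=\emptyset$ and scan the pairs in order.
Add $(r,h)$ if $r$ is unassigned and $(r,h)$ lies in no full constraint.

The result is a feasible matching.
Suppose that $r$ wants $h$ at the end.
As the order agrees with the list of $r$, this resident was unassigned when $(r,h)$ was scanned.
So $(r,h)$ lay in a constraint already filled by earlier pairs, and that constraint still excludes it.
Lemma~\ref{lem:exclude} applies.

There are at most $|R|$ pairs in the first case and at most $|H|$ in the second.
With a counter for each constraint, a pair takes $O(|\cE|+1)$ time.
\end{proof}

\subsection{Polynomial-time Algorithm for Disjoint Regions}

\begin{algorithm}[ht]
\caption{Deferred acceptance along a compatible order.}\label{alg:da}
\begin{algorithmic}[1]
\item[\textbf{Input:}] An HRRCDR-instance and a compatible order.
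\item[\textbf{Output:}] A strongly stable matching $M$.
\STATE $M:=\emptyset$.
\WHILE{some unassigned resident $r$ has not yet applied to every hospital on her list}
  \STATE Let $r$ apply to the best remaining hospital $h$, and add $(r,h)$ to $M$.
  \IF{$|M(h)|>q(h)$}
    \STATE Among the pairs of $M$ lying in $h$, delete the last in the order.
  \ELSIF{$h$ belongs to a region $E$ with $|M(E)|>c(E)$}
    \STATE Among the pairs of $M$ lying in $E$, delete the last in the order.
  \ENDIF
\ENDWHILE
\RETURN $M$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:da}
Given an instance with disjoint regions and a compatible order, Algorithm~\ref{alg:da} returns a strongly stable matching after at most one round per acceptable pair.
\end{lemma}

\begin{proof}
No pair is added twice.
Since $h$ belongs to at most one region, $M$ is a feasible matching after every round.
If $r$ wants $h$ at the end, then $(r,h)$ was added and deleted.
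By Lemma~\ref{lem:exclude}, it suffices to show that all deleted pairs are excluded at the end.

A pair is excluded right after its deletion, by the constraint that caused it.
Now let $S$ exclude $e$ at the start of a round that adds $f$, and let $g$ be the pair deleted in this round, if there is one.
We show that $e$ remains excluded.
This is clear if neither $f$ nor $g$ lies in $S$.
\begin{itemize}
\item If $f$ lies in $S$, then $S$ overflows, so $g$ exists, lies in $S$, and satisfies $f\le g$.
Thus either nothing changes, or a pair in $S$ is replaced by an earlier one.
So $S$ still excludes $e$.
\item If $g$ lies in $S$ but $f$ does not, then $f$ and $g$ are at different hospitals.
So the deletion was caused by a region $E$, and by disjointness $S$ is a hospital of $E$.
After the round, $E$ is filled by pairs preceding $g$, and $g<e$.
So $E$ excludes $e$.\qedhere
\end{itemize}
\end{proof}

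\begin{theorem}\label{thm:single}
Every $(\infty,\infty,1)$-HRRC-instance has a strongly stable matching, and one can be found in $O(|H||R|)$ time.
\end{theorem}

\begin{proof}
The regions are disjoint, and concatenating the hospitals' lists gives a compatible order, so Lemma~\ref{lem:da} applies.
Here Algorithm~\ref{alg:da} is the ordinary Gale--Shapley algorithm, with capacity $\min\{q(h),c(\{h\})\}$ whenever $\{h\}$ is a region.
That algorithm runs in $O(|H||R|)$ time~\cite{GI89}.
\end{proof}

\begin{theorem}\label{thm:222}
For a $(2,2,2)$-HRRCDR-instance, one can decide in $O(|H|+|R|)$ time whether a strongly stable matching exists, and find one if it does.
\end{theorem}

\begin{proof}
Suppose that the two hospitals of a region list the same two residents.
These four agents occur in no other acceptable pair, and the hospitals belong to no other region.
They thus form an independent instance of constant size.
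Solve each such instance by exhaustive search and remove it.
If one of them has no strongly stable matching, then neither does the whole instance.

In each remaining region of size two, at most one resident lists both hospitals.
Concatenate the hospitals' lists so that the hospital she prefers comes before the other one.
This is possible because the regions are disjoint, and it gives a compatible order.
Lemma~\ref{lem:da} now yields a strongly stable matching of the remaining instance.
There are at most $2|H|$ rounds, and each takes constant time because at most four acceptable pairs lie in a constraint.
\end{proof}

\section{Intractable Cases of HRRC}

Fix an instance $F$ of \textsc{One-In-Three Positive 3-SAT} with $m$ clauses.
In Section~\ref{sec:base} we encode $F$ in a $(2,2,2)$-HRRCDR-instance $I_0$.
In Section~\ref{sec:terminal} we obtain all four hardness results by attaching copies of $G_2$ to $I_0$.

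\subsection{The Base Instance}\label{sec:base}

Number the occurrences of variables in $F$ from $1$ to $3m$, and regard each clause as a set of three occurrences.
Let $\sigma$ be a permutation of the occurrences that has one cycle for each variable, running through all occurrences of that variable.

For each occurrence $i$, create an \emph{occurrence gadget} with four residents $a_i,a'_i,b_i,b'_i$ and a region $\{A_i,B_i\}$, as in Figure~\ref{fig:base}.
Let $T$ be the set of all these residents.
Partition $T$ into the following \emph{groups} $P$, each with a number $k(P)$:
\[
\begin{array}{lll}
P=\{a'_i,\,b'_{\sigma(i)}\}, & k(P)=1, & \text{for each occurrence } i;\\[2pt]
P=\{a_i : i\in C\}, & k(P)=1, & \text{for each clause } C;\\[2pt]
P=\{b_i : i\in C\}, & k(P)=2, & \text{for each clause } C.
\end{array}
\]
Then
\begin{equation}\label{eq:sum}
\sum_P k(P)=3m+m+2m=6m.
\end{equation}

For each group $P=\{p_1,p_2\}$ or $P=\{p_1,p_2,p_3\}$, create a \emph{group gadget} with one new resident $z_P$ and a region $E_P=\{U_P,V_P\}$, as in Figure~\ref{fig:base}.
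Let $Z$ be the set of the residents $z_P$.
Each $z_P$ lists only $V_P$.
Each resident of $T$ is listed by two hospitals, and she ranks the one in her occurrence gadget first and the one in her group gadget second.
This completes the $(2,2,2)$-HRRCDR-instance $I_0$.

\begin{figure}[ht]
\[
\begin{array}{l}
A_i[2]:\ \ a_i\ \ a'_i\\[2pt]
B_i[2]:\ \ b_i\ \ b'_i\\[4pt]
c(\{A_i,B_i\})=2
\end{array}
\hspace{2.5cm}
\begin{array}{l}
U_P[2]:\ \ p_1\ \ p_2\\[2pt]
V_P[2]:\ \ p_3\ \ z_P\\[4pt]
c(\{U_P,V_P\})=k(P)
\end{array}
\]
\caption{The hospitals of an occurrence gadget (left) and of a group gadget (right). The entry $p_3$ is omitted when $|P|=2$.}
\label{fig:base}
\end{figure}

\begin{lemma}\label{lem:base}
The following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] $F$ has a solution.
\item[\textup{(b)}] $I_0$ has a strongly stable matching in which every resident of $Z$ is unassigned.
\item[\textup{(c)}] $I_0$ has a strongly stable matching in which every resident of $T$ is assigned.
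\end{enumerate}
\end{lemma}

\begin{proof}
Say that a resident of $T$ \emph{stays} if she is assigned to her first choice, and \emph{leaves} if she is assigned to her second choice or is unassigned.

First, take a solution of $F$.
Let $a_i,a'_i$ leave if occurrence $i$ is true, let $b_i,b'_i$ leave if it is false, and let all other residents of $T$ stay.
Exactly $k(P)$ members of each group $P$ leave.
Assign them to their second choices, and keep $Z$ unassigned.
This is a feasible matching in which every region is full.
A resident who leaves wants only her first choice, which is empty and belongs to a region other than her own.
The unassigned resident $z_P$ wants only $V_P$, which ranks her last.
So (S1) and (S2) hold, and we have both (b) and (c).

Conversely, let $M$ be as in (b) or as in (c).
All capacities are $2$ and all caps are at most $2$, so a full hospital fills its region.
By (S2), the region of every wanted hospital is therefore full.
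In an occurrence gadget at most two of the four residents stay, so one of its hospitals is wanted, and hence exactly two stay.
Thus exactly $6m$ residents leave in total.

In case (b), $z_P$ wants $V_P$, so $E_P$ is filled by members of $P$, and \emph{at least} $k(P)$ members of each group $P$ leave.
In case (c), all leaving members of $P$ are assigned within $E_P$, so \emph{at most} $k(P)$ members of each group $P$ leave.
In either case, \eqref{eq:sum} shows that \emph{exactly} $k(P)$ members of each group $P$ leave.
Consequently,
\[
a_i\text{ leaves}
\ \Rightarrow\ a'_i\text{ leaves}
\ \Rightarrow\ b'_{\sigma(i)}\text{ stays}
\ \Rightarrow\ b_{\sigma(i)}\text{ also stays}
\ \Rightarrow\ a_{\sigma(i)}\text{ leaves}.
\]
The first and third steps use (S1), the second uses the count for the group $\{a'_i,b'_{\sigma(i)}\}$, and the last uses the cap of $\{A_{\sigma(i)},B_{\sigma(i)}\}$.
Going around a cycle of $\sigma$, we see that $a_i$ leaves either for all occurrences $i$ of a variable or for none.
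Make the variable true in the former case and false in the latter.
For each clause $C$, exactly one member of $\{a_i:i\in C\}$ leaves, so this is a solution of $F$.
\end{proof}

\subsection{NP-completeness of the Four Remaining Problems}\label{sec:terminal}

\begin{theorem}\label{thm:hard}
Each of the following problems is NP-complete:
\begin{enumerate}
\item \RC{2,2,2};
\item \DR{2,2,3};
\item \DR{2,3,2};
\item \DR{3,2,2}.
\end{enumerate}
\end{theorem}

\begin{proof}
Feasibility, (S1), and (S2) can be checked in polynomial time, so the problems are in NP.

A \emph{terminal gadget} for a resident $s$ of $I_0$ contains a fresh copy of $G_2$ from Example~\ref{ex:g2}.
It has a distinguished hospital $t$ of capacity one, which ranks $s$ first and is appended to the end of the list of $s$.
There are four types.
\begin{description}
\item[Type 1.] $t$ is new and lists only $s$. Add the regions $\{h_1,t\}$ and $\{h_2,t\}$, each with cap $1$.
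\item[Type 2.] $t$ is new and lists only $s$. Enlarge the region $\{h_1,h_2\}$ to $\{h_1,h_2,t\}$, keeping the cap $1$.
\item[Type 3.] $t$ is $h_1$, whose list becomes $s,r_2,r_1$.
\item[Type 4.] $t$ is new, lists $s,r_1$, and is in no region. The list of $r_1$ becomes $t,h_1,h_2$.
\end{description}
For problem $j\in\{1,2,3\}$, attach a gadget of Type~$j$ to every $s\in Z$.
For problem~4, attach a gadget of Type~4 to every $s\in T$.
The lists of $Z$ grow to length two in the former case, and those of $T$ grow to length three in the latter.
So the resulting instance $I$ obeys the restrictions of the problem in question, and it is built in polynomial time.

For a feasible matching $M$ of $I$, let $M_0$ consist of its pairs at the hospitals of $I_0$.
These hospitals and their regions are unchanged, and the residents of $I_0$ rank any new hospital last.
Hence (S1) and (S2) hold for $M$ at the hospitals of $I_0$ if and only if $M_0$ is strongly stable in $I_0$.
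Call the terminal gadget of $s$ \emph{satisfied} if $s$ is unassigned in $M_0$ (for Types~1 to~3), or if $s$ is assigned in $M_0$ (for Type~4).
By Lemma~\ref{lem:base}, $F$ has a solution if and only if some strongly stable matching of $I_0$ satisfies all terminal gadgets.

First, take such a matching of $I_0$ and extend it in each terminal gadget.
For Types~1 to~3, add $(s,t)$.
The only residents who then want a hospital of the gadget are the unassigned $r_1$ and $r_2$.
Each of $h_1,h_2$ is either empty and in a full region, or full with its first choice, so (S1) and (S2) hold.
For Type~4, add $(r_1,t)$ and $(r_2,h_2)$; then nobody wants a hospital of the gadget.
The result is feasible, and is a strongly stable matching of $I$.

Conversely, let $M$ be strongly stable in $I$, and suppose that the gadget of some $s$ is not satisfied.
For Types~1 to~3, $s$ is then not assigned to $t$.
For Type~4, $r_1$ is not assigned to $t$, since otherwise $s$ would be unassigned and $(s,t)$ would violate (S1).
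For every type, it follows that $r_1$ and $r_2$ are assigned, if at all, to $h_1$ or $h_2$, and that nobody else is assigned in a region containing $h_1$ or $h_2$.
All such regions have cap $1$, and one of them contains both hospitals.
So there are three possibilities.
\begin{itemize}
\item Neither $r_1$ nor $r_2$ is assigned. Then $(r_1,h_1)$ violates (S2).
\item Only one of them, $r_\ell$, is assigned, and $M(r_\ell)=h_\ell$. Then $(r_{3-\ell},h_\ell)$ violates (S1).
\item Only one of them, $r_\ell$, is assigned, and $M(r_\ell)=h_{3-\ell}$. Then $(r_\ell,h_\ell)$ violates (S2).
\end{itemize}
Each is a contradiction.
Thus the strongly stable matching $M_0$ of $I_0$ satisfies all terminal gadgets, and $F$ has a solution.
\end{proof}

Theorems~\ref{thm:greedy} to~\ref{thm:hard} together prove Theorem~\ref{thm:main}.

\begin{thebibliography}{BFIM10}

\bibitem[ABB21]{ABB21}
H.~Aziz, A.~Baychkov, and P.~Bir\'o.
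Cutoff stability under distributional constraints with an application to summer internship matching.
arXiv:2102.02931, 2021. Extended version of a 2020 conference paper.

\bibitem[BFIM10]{BFIM10}
P.~Bir\'o, T.~Fleiner, R.~W. Irving, and D.~F. Manlove.
The College Admissions problem with lower and common quotas.
\emph{Theoretical Computer Science}, 411(34--36):3136--3153, 2010.

\bibitem[Fle03]{Fle03}
T.~Fleiner.
A fixed-point approach to stable matchings and some applications.
\emph{Mathematics of Operations Research}, 28(1):103--126, 2003.

\bibitem[GI89]{GI89}
D.~Gusfield and R.~W. Irving.
\emph{The Stable Marriage Problem: Structure and Algorithms}.
MIT Press, 1989.

\bibitem[GS62]{GS62}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem[HM21]{HM21}
K.~Hamada and S.~Miyazaki.
Refined computational complexities of Hospitals/Residents problem with regional caps.
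arXiv:2107.03123, 2021.

\bibitem[KK15]{KK15}
Y.~Kamada and F.~Kojima.
Efficient matching under distributional constraints: Theory and applications.
\emph{American Economic Review}, 105(1):67--99, 2015.

\bibitem[Sch78]{Sch78}
T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{Proceedings of the 10th ACM Symposium on Theory of Computing}, pages 216--226, 1978.

\bibitem[Tov84]{Tov84}
C.~A. Tovey.
A simplified NP-complete satisfiability problem.
\emph{Discrete Applied Mathematics}, 8(1):85--89, 1984.

\end{thebibliography}

\end{document}
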